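\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newcommand{\var}{\mathbf{var\,}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}

\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{Exact Estimation for Equilibrium Expectations\\ of Chaotic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct unbiased estimators, with finite variance and finite expected cost, for equilibrium expectations of Lipschitz functionals of Markov chains that need not be contracting or $\phi$-irreducible, and that may have no noise at all. The chain is generated by iid $C^2$ maps with a compact trapping region, and the first two derivatives of the maps are bounded and can be evaluated. We assume that smooth initial densities are forgotten geometrically fast under common maps, and that exponentially ill-conditioned linearizations are exponentially rare. For a deterministic map, the estimator has variance $O(c^{-1-\delta})$ at expected cost $c$, where $\delta>0$ depends on the system. It therefore converges faster than the square root rate of time averages. We verify the assumptions for mixing hyperbolic attractors in every dimension, for expanding maps, and for non-renormalizable Collet--Eckmann logistic maps.
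\end{abstract}

\section{Introduction}\label{sec:1}

An important development in steady-state simulation has been the discovery that initialization bias can be removed without ever drawing a sample from the equilibrium distribution. \cite{GR14} call this \emph{exact estimation}. Using the randomized truncation of \cite{McL11} and \cite{RG15}, they obtain unbiased estimators for positive Harris recurrent chains and for chains that contract on average. The second class shows that exact estimation, unlike exact simulation, is not tied to $\phi$-irreducibility. Their construction has since been extended and made efficient \citep{ARV18,JOA20,Kah22,PP26}; see \cite{AJ24} for a survey. All of these algorithms couple two trajectories so that they meet or approach one another.

This leaves out a large part of steady-state computation. In a chaotic model, nearby trajectories separate, and there may be little or no noise with which to steer them together. The extreme case is a deterministic recursion $X_n=F(X_{n-1})$ with a random initial state. Here the transitions offer nothing to couple, and the equilibrium distribution may live on a set that no simulated path ever visits. The usual estimator is a time average, which is biased and has error of order $c^{-1/2}$ after $c$ steps; see \cite{FD22}. It is natural to ask whether exact estimation survives when both contraction and irreducibility are lost.

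In this paper, we show that it does. We consider chains generated by independent and identically distributed (iid) $C^2$ maps with a compact trapping region, whose first two derivatives are bounded and can be evaluated. Instead of asking that two \emph{points} driven by the same maps come together, we ask that two \emph{smooth densities} driven by the same maps give geometrically close averages of the functional. We also impose a large deviations bound on the conditioning of the linearized recursion. Under these two conditions, we obtain an unbiased estimator with finite variance and finite expected cost for a Lipschitz functional (Theorem~\ref{thm:2}).

For a deterministic map, the same theorem gives more. At expected cost $c$, the unbiased estimator has variance $O(c^{-1-\delta})$ for some $\delta>0$. Thus the square root rate is not a limit for these chaotic averages, however large the dimension and however small the exponential mixing rate. If the conditioning has a polynomial tail, a version of the algorithm that uses none of the constants in our conditions still achieves variance $o(1/c)$ (Theorem~\ref{thm:3}). Both results apply to mixing $C^2$ hyperbolic attractors, to expanding maps, and to non-renormalizable Collet--Eckmann logistic maps, which are not uniformly hyperbolic (Theorem~\ref{thm:4}). The algorithm is given no Markov partition, invariant splitting, or inverse map. Our exponent $\delta$ is very small, and we make no claim of practical efficiency.

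The difficulty lies in a mismatch of two time scales. To make the bias smaller than $c^{-1/2}$, one must run for a large multiple of $\log c$ steps. But a grid of $c$ points resolves the dynamics for only a small multiple of $\log c$ steps. We therefore tabulate only a short final stretch of the trajectory. We then carry the table back to time zero by an exact integration by parts, along directions in which the entire earlier trajectory is stable. The result is a control variate that has mean exactly zero and removes almost all of the variance.

Several of the ingredients have a history. Control variates in divergence form appear in \cite{AC99}, and \cite{OGC17} use them to improve on the square root rate when the target density is known up to a constant. Martingale control variates \citep{HG02} need noise in the transitions. Combining a table with Monte Carlo goes back to \cite{Bak59}. Our integration by parts is a finite-dimensional instance of that of \cite{Mal78}. Treating stable directions by differentiation and unstable ones by integration by parts is the basis of the linear response formula of \cite{Rue97} and of algorithms such as that of \cite{CW22}, and our projections are those of least squares shadowing \citep{WHB14}. These last three papers concern derivatives of equilibrium expectations. Couplings of densities are a standard device for proving that hyperbolic maps mix \citep{BL02}, but they are built from the invariant manifolds. Finally, periodic orbit and spectral methods \citep{PJ00,Wor19,CF20} can be far faster than Monte Carlo for very smooth uniformly hyperbolic maps in low dimension. We know of no earlier method, biased or not, that is proved to beat the square root rate for all mixing $C^2$ hyperbolic attractors.

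Section~\ref{sec:2} states our assumptions and derives the estimates on the linearization that we need. Section~\ref{sec:3} builds the control variate, and Section~\ref{sec:4} turns it into an exact estimator. Section~\ref{sec:5} checks the assumptions for specific classes of maps, and Section~\ref{sec:6} discusses the limitations of the method.

\section{Smooth Markov Chains and their Linearizations}\label{sec:2}

Let $X_i=\varphi_i(X_{i-1})$ for $i\ge1$, where the $\varphi_i$'s are iid $C^2$ maps of $\R^d$ into itself. We call the chain \emph{deterministic} if they all equal a fixed map $F$. We assume that there are a constant $L\ge2$, a compact set $S\subset[-1,1]^d$, and a compact subset $S_0$ of the interior of $S$ such that, almost surely,
\begin{equation}\label{eq:smooth}
\|D\varphi_1\|_\infty\le L,\qquad \|D^2\varphi_1\|_\infty\le L,\qquad \varphi_1(S)\subset S_0 .
\end{equation}
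Let $f:\R^d\to\R$ be bounded and Lipschitz. The state $X_0$ is independent of the maps and has a $C^2$ density $p$, chosen by the user and supported in $S$. Because $p\ge0$, we have $|\nabla p|^2\le2\|D^2p\|_\infty\,p$, so that $\E|\nabla\log p(X_0)|^2<\infty$.

We charge one unit of computer time for each of the following: generating a map, an initial state or a random integer; evaluating a map and its first two derivatives at a point; evaluating $f$ or $\nabla\log p$; and an elementary operation on real numbers. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable (rv), $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\cF$ for the $\sigma$-field generated by the maps.

Our first condition concerns the backward compositions $\Psi_n=\varphi_1\circ\cdots\circ\varphi_n$. For a probability density $q$, put
\[
\theta_n(q)=\int f(\Psi_n(x))\,q(x)\,dx,\qquad \theta_n=\theta_n(p).
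\]
We assume that there are an $\cF$-measurable rv $\theta_\infty$ and constants $C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:mix}
\|\theta_n(q)-\theta_\infty\|_2\le C\rho^n\|q\|_{C^1}
\end{equation}
for all $n\geq 1$ and all $C^1$ densities $q$ supported in $S$. Since $\E\theta_n=\E f(X_n)$, the equilibrium expectation that we wish to compute is
\[
\alpha=\lim_{n\to\infty}\E f(X_n)=\E\theta_\infty .
\]
For a deterministic chain, $\theta_\infty=\alpha$, and (\ref{eq:mix}) is the usual statement of exponential convergence to equilibrium.

Our second condition concerns the linearization. Consider any maps $F_1,\dots,F_m$ obeying the derivative bounds in (\ref{eq:smooth}), and the orbit $x_0=x$, $x_j=F_j(x_{j-1})$. Put $A_j=DF_j(x_{j-1})$, and define $\M:\R^{d(m+1)}\to\R^{dm}$ by
\[
(\M u)_j=u_j-A_ju_{j-1},\qquad 1\le j\le m .
\]
This operator is onto, and $\M^+=\M^\top(\M\M^\top)^{-1}$ gives the solution of $\M u=e$ of least norm. The \emph{condition number} $\kappa\geq 1$ of the orbit is defined by
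\begin{equation}\label{eq:kappa}
\kappa^2=1+\tr(\M\M^\top)^{-1}=1+|\M^+|^2=1+\sum_e\min\{|u|^2:\M u=e\},
\end{equation}
where $e$ runs over an orthonormal basis of $\R^{dm}$. Because $u_0$ is free, $\kappa$ does not measure sensitivity to the initial state. It measures, to first order, how far a perturbed orbit is from \emph{some} true orbit.

Let $\kappa_T$ be the condition number of $X_0,\dots,X_T$. We assume that
\begin{equation}\label{eq:ld}
\text{for each }\varepsilon>0,\quad \P(\kappa_T>e^{\varepsilon T})\to0\ \text{ geometrically fast as }T\to\infty .
\end{equation}
All of our examples satisfy the stronger condition that, for some $C,b,\gamma>0$,
\begin{equation}\label{eq:poly}
\P(\kappa_T>K)\le C\,T^bK^{-\gamma}\qquad\text{for all }T,K\ge1 .
\end{equation}

We now collect some facts about a single orbit. Let $J_0=I$ and $J_j=A_j\cdots A_1$, and let $\J$ be the matrix obtained by stacking $J_0,\dots,J_m$. Thus $\J$ is the derivative of $x\mapsto(x_0,\dots,x_m)$, and its range is the kernel of $\M$. With $G=\J^\top\J$, the orthogonal projection onto this kernel and its $d\times d$ blocks are
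\[
P=I-\M^+\M=\J G^{-1}\J^\top,\qquad P_{ij}=J_iG^{-1}J_j^\top .
\]
Split $\M=[\M_0\ \M_1]$, where $\M_0$ acts on $u_0$. Then $\M_1$ is triangular with unit diagonal. If $E=\M_1^{-1}\M_0$, we have $G=I+E^\top E$ and $\M\M^\top=\M_1(I+EE^\top)\M_1^\top$. Hence
\begin{equation}\label{eq:det}
\det G=\det(\M\M^\top).
\end{equation}

This identity helps to interpret (\ref{eq:ld}). Let $v(i,j)$ be the value of $\log\det G$ for the stretch $X_i,\dots,X_j$; it measures the growth of volume along that stretch. By (\ref{eq:det}) and Jacobi's identity for complementary minors, the $j$th diagonal block of $(\M\M^\top)^{-1}$ has determinant $\exp(v(0,j-1)+v(j,T)-v(0,T))$. Its eigenvalues are at least $(1+L)^{-2}$, so its trace is at most a constant times its determinant. Therefore (\ref{eq:ld}) holds if there is a constant $\bar v$ such that, for each $\varepsilon>0$, the probability $\P(|v(i,j)-(j-i)\bar v|>\varepsilon T)$ decays geometrically in $T$, uniformly in $0\le i\le j\le T$. In particular, (\ref{eq:ld}) does not rule out vanishing Lyapunov exponents.

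We turn to derivatives with respect to $x$. For the rest of this section, $C$ depends only on $d$ and $L$, and not on $m$. For $e\in\R^d$, the non-zero blocks of the directional derivative $\partial_e\M$ are $-D^2F_j(x_{j-1})[J_{j-1}e]$, so that
\begin{equation}\label{eq:dM}
|\partial_e\M|\le C|\J e|,\qquad\text{while}\qquad |\J e|\le2L^m|e| .
\end{equation}
Differentiating $\M P=0$, $P^2=P$ and (\ref{eq:kappa}) gives
\[
\partial_eP=-\M^+(\partial_e\M)P-\big(\M^+(\partial_e\M)P\big)^\top,\qquad
\partial_e\kappa^2=-2\tr\big((\M\M^\top)^{-1}(\partial_e\M)\M^+\big).
\]
It follows that
\begin{equation}\label{eq:dP}
|\partial_eP|\le C\kappa\,|\J e|,\qquad |\partial_e\kappa|\le C\kappa^2|\J e| .
\end{equation}

Fix a unit vector $z\in\R^d$ and an index $j$, and consider the vector field $\xi(x)=P_{0j}(x)z$. We claim that
\begin{equation}\label{eq:div}
|\J\xi|\le1,\qquad |\dv\xi|\le C\kappa .
\end{equation}
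Let $\mathbf z\in\R^{d(m+1)}$ have $z$ in position $j$ and zeros elsewhere. Then $\J\xi=P\mathbf z$, which proves the first bound. Differentiate this identity in the direction $e$. By the symmetry of second derivatives, $(\partial_e\J)\xi=(\partial_\xi\J)e$, and so
\[
\J\,\partial_e\xi=(\partial_eP)\mathbf z-(\partial_\xi\J)e .
\]
At the point $x$, choose a basis $b_1,\dots,b_d$ of $\R^d$ for which the $\J b_i$'s are orthonormal. Computing the trace of $D\xi$ in this basis yields
\[
\dv\xi=\sum_{i}\langle\J b_i,\J\,\partial_{b_i}\xi\rangle
=\sum_i\langle\J b_i,(\partial_{b_i}P)\mathbf z\rangle-\tfrac12\,\partial_\xi\log\det G .
\]
The sum is at most $C\kappa$ in absolute value, by (\ref{eq:dP}). By (\ref{eq:det}), $\frac12\partial_\xi\log\det G=\tr((\partial_\xi\M)\M^+)$, which is at most $C\kappa$ in absolute value by (\ref{eq:dM}). This proves (\ref{eq:div}).

The point of (\ref{eq:dP}) and (\ref{eq:div}) is that differentiation along $\xi$ costs only a factor of $\kappa$, whereas differentiation in a general direction may cost a factor of $L^m$.

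\section{A Variance Reduction Result}\label{sec:3}

In this section, we assume (\ref{eq:smooth}) and (\ref{eq:mix}), and construct a control variate for $f(\Psi_T(X_0))$. The construction depends on integers $T>n\ge1$, a threshold $K\ge1$, and radii $0<s<r\le1$. The constants $C$ and $D$ may increase from line to line, but they never depend on these five parameters or on the realized maps. The exponent $D$ depends only on $d$.

\paragraph{Cutting the orbit.}
Put $m=T-n$. The \emph{past} is the orbit of a point $x$ under $\varphi_T,\dots,\varphi_{n+1}$, applied in that order. Let $Y(x)$ be its endpoint and $\kappa_-(x)$ its condition number. From its projection, we take the blocks
\[
B(x)=P_{0m},\qquad R(x)=P_{mm},\qquad\text{so that}\qquad DY\,B=R .
\]
The \emph{future} is the orbit of a point $y$ under $\varphi_n,\dots,\varphi_1$, which ends at $\Psi_n(y)$. Let $\kappa_+(y)$ be its condition number, and let $Q(y)$ be the block $P_{00}$ of its projection. Both $R$ and $Q$ are symmetric, with eigenvalues in $[0,1]$. Roughly, $R$ is large in the directions in which $Y$ can be moved without disturbing the past much, and $Q$ plays the same role for the future.

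Together, these directions span $\R^d$. To see this, let $\kappa$ be the condition number of the whole orbit, formed by taking $y=Y(x)$. Restricting solutions in (\ref{eq:kappa}) shows that $\kappa_\pm\le\kappa$. For a unit vector $z$, solve $\M u=e$ along the whole orbit, where $e_m=z$ and all other $e_j$'s vanish, with $|u|\le\kappa$. The vectors
\[
u^-=(u_0,\dots,u_{m-1},u_m-z),\qquad u^+=(u_m,\dots,u_T)
\]
are fixed by the projections of the past and the future, respectively, and have norms at most $2\kappa$ and $\kappa$. Hence
\[
1=\langle z,u_m\rangle-\langle z,u_m-z\rangle\le\kappa\,(z^\top Qz)^{1/2}+2\kappa\,(z^\top Rz)^{1/2},
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:span}
R(x)+Q(Y(x))\succeq(5\kappa^2)^{-1}I .
\end{equation}

We suppress ill-conditioned orbits with smooth weights. Let $\chi_\pm=(1+\kappa_\pm/K^2)^{-1}$. By (\ref{eq:dP}),
\begin{equation}\label{eq:chi}
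\chi_\pm\kappa_\pm\le K^2,\qquad |\partial_e\chi_\pm|\le CK^2|\J e|,
\end{equation}
where $\J$ refers to the past or the future, as appropriate. For a $d\times d$ matrix $A$, put
\[
w(A)=\frac{(\det A)^2}{(\det A)^2+K^{-4d-2}},\qquad
W(A)=\frac{(\det A)\adj A}{(\det A)^2+K^{-4d-2}} .
\]
Then $AW(A)=w(A)I$. On matrices with entries in $[-4,4]$, the functions $w$ and $W$ and their first two derivatives are bounded by $CK^D$.

From now on, $Y$, $R$ and $\chi_-$ are evaluated at $X_0$ whenever they appear as rv's. The whole orbit of $X_0$ has a condition number distributed as $\kappa_T$. When that number is at most $K$, we have $1-\chi_\pm\le1/K$, and (\ref{eq:span}) gives $1-w(R+Q(Y))\le C/K^2$. Consequently,
\begin{equation}\label{eq:good}
\E\big[1-\chi_-\,\chi_+(Y)\,w(R+Q(Y))\big]\le\P(\kappa_T>K)+C/K .
\end{equation}

\paragraph{A family of rv's with mean zero.}
Let $V(y,\Sigma)$ be an $\R^d$-valued $C^1$ function of a point $y$ and a $d\times d$ matrix $\Sigma$. It may depend on the maps. Where $p(x)>0$, define
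\[
\cS V(x)=\frac1{p(x)}\dv\Big(p(x)\,\chi_-(x)\,B(x)\,V(Y(x),R(x))\Big).
\]
The field in parentheses is $C^1$ with compact support, and its divergence vanishes where $p$ does. Therefore
\begin{equation}\label{eq:zero}
\E[\cS V(X_0)\mid\cF]=0 .
\end{equation}
Let $e_1,\dots,e_d$ be the standard basis, and put $\xi_i=Be_i$. Expanding the divergence,
\[
\cS V=\chi_-\sum_i\partial_{\xi_i}\big[V_i(Y,R)\big]
+\sum_iV_i(Y,R)\Big(\partial_{\xi_i}\chi_-+\chi_-\dv\xi_i+\chi_-\langle\xi_i,\nabla\log p\rangle\Big).
\]
Since $\partial_{\xi_i}Y=Re_i$, the derivatives of $V$ in its first argument contribute $\chi_-\,\mathcal DV(Y,R)$, where
\[
\mathcal DV(y,\Sigma)=\dv_y\big(\Sigma V(y,\Sigma)\big).
\]
All other terms are controlled by (\ref{eq:dP}), (\ref{eq:div}) and (\ref{eq:chi}), together with $|\xi_i|\le1$. We obtain
\begin{equation}\label{eq:lead}
\big|\cS V-\chi_-\,\mathcal DV(Y,R)\big|\le C\big(K^2+|\nabla\log p|\big)\big(|V|+|\nabla_\Sigma V|\big)(Y,R).
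\end{equation}

\paragraph{The choice of $V$.}
We want a small $V$ for which $\mathcal DV$ is nearly the difference between $f\circ\Psi_n$ and its local average. Let $k$ be the probability density proportional to $(1-|z|^2)_+^3$, put $k_t(z)=t^{-d}k(z/t)$, and define the explicit vector-valued kernel
\[
\Gamma(z)=\int_s^r\frac zt\,k_t(z)\,dt .
\]
Because $\partial_tk_t=-\dv(zk_t/t)$,
\begin{equation}\label{eq:Gamma}
\dv\Gamma=k_s-k_r,\qquad \int|\Gamma(z)|\,dz\le r .
\end{equation}
Let $\psi$ stand for either $f$ or the constant function $1$. For $\Sigma$ with entries in $[-3,3]$, put
\begin{align*}
g_\psi(y,\Sigma)&=\psi(\Psi_n(y))\,\chi_+(y)\,w(\Sigma+Q(y)),\\
H_\psi(y,\Sigma)&=\psi(\Psi_n(y))\,\chi_+(y)\,W(\Sigma+Q(y)),\\
V_\psi(y,\Sigma)&=\int H_\psi(y-z,\Sigma)\,\Gamma(z)\,dz .
\end{align*}
Derivatives in $y$ may be placed on $\Gamma$, so $V_\psi$ is $C^2$, with
\begin{equation}\label{eq:Vsize}
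|V_\psi|+|\nabla_\Sigma V_\psi|\le CK^Dr,\qquad \|V_\psi\|_{C^2}\le CK^Ds^{-2}.
\end{equation}
The function $\psi\circ\Psi_n$ is Lipschitz. Wherever it is differentiable, its derivative in the direction $e$ is at most $C|J_ne|\le C|\J e|$ in absolute value, with $\J$ now referring to the future. By (\ref{eq:dP}) and (\ref{eq:chi}), it follows that for almost every $y$ and all $e$,
\begin{equation}\label{eq:dH}
|\partial_eg_\psi|+|\partial_eH_\psi|\le CK^D|\J e| .
\end{equation}
In particular, $g_\psi$ and $H_\psi$ are Lipschitz in $y$ with constant $CK^DL^n$.

The key identity is
\begin{equation}\label{eq:key}
\Sigma H_\psi=g_\psi I-QH_\psi .
\end{equation}
The divergence of its last term involves only derivatives along the fields $Qe_i$, to which (\ref{eq:div}) applies. Indeed, for a fixed unit vector $e$,
\[
\dv_y(QH_\psi e)=\sum_i\Big((H_\psi e)_i\dv(Qe_i)+\partial_{Qe_i}(H_\psi e)_i\Big),
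\]
and this is bounded by $CK^D$ in view of (\ref{eq:div}), (\ref{eq:chi}) and (\ref{eq:dH}). No factor $L^n$ appears. Now convolve (\ref{eq:key}) with $\Gamma$, take the divergence, and use (\ref{eq:Gamma}). With $*$ denoting convolution in $y$, we find
\[
\big|\mathcal DV_\psi-(g_\psi*k_s-g_\psi*k_r)\big|\le CK^Dr .
\]
Also, $|g_\psi*k_s-g_\psi|\le CK^DL^ns$. Combining these bounds with (\ref{eq:lead}) and (\ref{eq:Vsize}) gives
\begin{equation}\label{eq:main}
\Big\|\cS V_\psi(X_0)-\chi_-\,(g_\psi-g_\psi*k_r)(Y,R)\Big\|_2\le C\eta,
\qquad\text{where }\eta=K^D(r+L^ns).
\end{equation}

We use (\ref{eq:main}) twice. Consider the $[0,1]$-valued rv's
\[
\zeta=1-\chi_-\,g_1(Y,R),\qquad \zeta'=1-\chi_-\,(g_1*k_r)(Y,R).
\]
The mean of $\zeta$ is bounded in (\ref{eq:good}). The rv $\zeta'$ involves futures that start near $Y$ rather than at $Y$, and (\ref{eq:good}) says nothing about those. However, (\ref{eq:zero}) and (\ref{eq:main}) with $\psi=1$ show that
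\begin{equation}\label{eq:zeta}
\E\zeta'\le\E\zeta+C\eta .
\end{equation}
Next, take $\psi=f$. Since $g_f=(f\circ\Psi_n)g_1$ and $\Psi_T(X_0)=\Psi_n(Y)$,
\begin{align*}
\big|f(\Psi_T(X_0))-\chi_-\,g_f(Y,R)\big|&\le\|f\|_\infty\,\zeta,\\
\big|((f\circ\Psi_n)*k_r)(Y)-\chi_-\,(g_f*k_r)(Y,R)\big|&\le\|f\|_\infty\,\zeta' .
\end{align*}
Because $\zeta^2\le\zeta$ and $\zeta'^2\le\zeta'$, (\ref{eq:main}) and (\ref{eq:zeta}) now give
\begin{equation}\label{eq:resid}
\E\Big(f(\Psi_T(X_0))-\cS V_f(X_0)-((f\circ\Psi_n)*k_r)(Y)\Big)^2\le C\big(\E\zeta+\eta+\eta^2\big).
\end{equation}

It remains to see that the local average hardly depends on $Y$. Let $r_0$ be the distance from $S_0$ to the complement of $S$, and suppose that $r\le r_0$. For $y\in S_0$, we have $((f\circ\Psi_n)*k_r)(y)=\theta_n(q)$, where $q=k_r(\cdot-y)$ is supported in $S$ and $\|q\|_{C^1}\le Cr^{-d-1}$. The point $Y$ lies in $S_0$ and is independent of $\varphi_1,\dots,\varphi_n$. Applying (\ref{eq:mix}) to $q$ and to $p$, we conclude that
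\begin{equation}\label{eq:local}
\big\|((f\circ\Psi_n)*k_r)(Y)-\theta_n\big\|_2\le C\rho^nr^{-d-1}.
\end{equation}

\paragraph{Tabulation.}
It would be too expensive to compute the integral $V_f$ afresh for each initial state. But $V_f$ is a function of only $d+d^2$ variables, and it depends only on the last $n$ maps applied. We can therefore tabulate it once.

Put $h=s^{d+2}$. At each node of the grid of mesh $h$ in $[-3,3]^{d+d^2}$, approximate $V_f$ by a Riemann sum of mesh $h^2$. The integrand is supported in the unit ball and has Lipschitz constant at most $CK^DL^ns^{-d-1}$, so each error is at most $CK^DL^ns^{-d-1}h^2$. Let $\tilde V$ be the combination of centered tensor-product quadratic B-splines on this grid whose coefficients are the computed values. These splines are $C^1$, are locally supported, and reproduce affine functions. By Taylor's theorem and (\ref{eq:Vsize}), on the cube $[-1,1]^{d+d^2}$,
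\[
\|\tilde V-V_f\|_{C^1}\le Ch\|V_f\|_{C^2}+CK^DL^ns^{-d-1}h\le CK^DL^ns .
\]
This cube contains $(Y,R)$, so (\ref{eq:lead}) gives $\|\cS\tilde V(X_0)-\cS V_f(X_0)\|_2\le C\eta$. The tabulation introduces no bias, because (\ref{eq:zero}) holds for every $C^1$ function.

The table requires at most $Ch^{-d-d^2}h^{-2d}=Cs^{-d_1}$ evaluations of $H_f$, where $d_1=d(d+2)(d+3)$. One evaluation of $H_f$ or of $\cS\tilde V$ takes at most $T$ evaluations of the maps and their derivatives, followed by a bounded number of products and inversions of matrices of order $O(T)$. The derivatives of $P$ and $\kappa$ that enter $\cS\tilde V$ are given by the formulas preceding (\ref{eq:dP}).

Since $\theta_n$ is $\cF$-measurable, (\ref{eq:good}), (\ref{eq:resid}) and (\ref{eq:local}) establish the following result.

\begin{thm}\label{thm:1}
Assume (\ref{eq:smooth}) and (\ref{eq:mix}), with $f$ bounded and Lipschitz. The rv
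\[
U=f(\Psi_T(X_0))-\cS\tilde V(X_0)
\]
is square integrable, and $\E[U\mid\cF]=\theta_T$. If $r\le r_0$ and $\eta=K^D(r+L^ns)$, then
\[
\E\,\var(U\mid\cF)\le C\Big(\P(\kappa_T>K)+K^{-1}+\eta+\eta^2+\rho^{2n}r^{-2d-2}\Big).
\]
The table costs at most $CT^3s^{-d_1}$. Thereafter, each copy of $U$ that uses the same maps and a new initial state costs at most $CT^3$.
\end{thm}

\section{Exact Estimation for Smooth Markov Chains}\label{sec:4}

We now let the horizon grow. The exponent $D$ is henceforth that of Theorem~\ref{thm:1}. Given a tuning constant $a\in(0,1/2]$, the parameters at level $\ell\ge1$ are
\begin{equation}\label{eq:par}
T=\lceil\ell/a\rceil,\qquad n=\lceil a\ell\rceil,\qquad r=e^{-a^2\ell},\qquad K=e^{a^3\ell},\qquad s=2^{-\ell/d_1}.
\end{equation}
(If $s\ge r$, we omit the control variate.) Let $\hat\theta_\ell$ be the average of $2^\ell$ copies of $U$ computed from independent initial states. All copies, at all levels, use the same maps $\varphi_1,\varphi_2,\dots$. This is the backward coupling of \cite{GR14}, applied to a cloud of points rather than to a single point. By Theorem~\ref{thm:1}, $\hat\theta_\ell$ costs at most $C2^\ell T^3$, and
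\[
\E(\hat\theta_\ell-\theta_\infty)^2=2^{-\ell}\,\E\,\var(U\mid\cF)+\|\theta_T-\theta_\infty\|_2^2 .
\]

Choose $a_0\in(0,1/2]$ so small that
\[
(D+1)a_0\le1,\qquad (D+1)a_0^3+a_0\log L\le\frac{\log2}{d_1},\qquad (d+2)a_0\le\log\frac1\rho .
\]
Let $a\le a_0$. The first two inequalities give $s<r$ and $\eta\le(1+L)/K$. The third gives $\rho^nr^{-d-1}\le1/K$ and $\rho^{2T}\le2^{-\ell}/K$. Hence, as soon as $r\le r_0$,
\begin{equation}\label{eq:level}
\epsilon_\ell:=2^\ell\,\E(\hat\theta_\ell-\theta_\infty)^2\le C\big(\P(\kappa_T>K)+K^{-1}\big),
\end{equation}
with $C$ independent of $a$ and $\ell$. For every $a$ and $\ell$, $\epsilon_\ell$ is at least finite.

To remove the bias, let $N$ be independent of everything else, with $\P(N\ge j)=2^{-j}(j+1)^{-6}$ for $j\ge0$. For a base level $\ell$, put
\[
Z^{(\ell)}=\hat\theta_\ell+\sum_{j=1}^N\frac{\hat\theta_{\ell+j}-\hat\theta_{\ell+j-1}}{\P(N\ge j)} .
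\]
Level $i$ costs at most $C2^ii^4$, where $C$ now depends on $a$. The expected cost of $Z^{(\ell)}$ is therefore at most
\begin{equation}\label{eq:cost}
C\sum_{j\ge0}2^{\ell+j}(\ell+j)^4\,\P(N\ge j)\le C2^\ell\ell^4 .
\end{equation}
By Minkowski's inequality and the independence of $N$,
\begin{align}
\|Z^{(\ell)}-\theta_\infty\|_2
&\le\|\hat\theta_\ell-\theta_\infty\|_2+\sum_{j\ge1}\frac{\|\hat\theta_{\ell+j}-\hat\theta_{\ell+j-1}\|_2}{\P(N\ge j)^{1/2}}\nonumber\\
&\le C2^{-\ell/2}\sum_{j\ge0}(j+2)^3\,\epsilon_{\ell+j}^{1/2}.\label{eq:var}
\end{align}
If the last series converges, then $\sum_j\E|\hat\theta_{\ell+j}-\hat\theta_{\ell+j-1}|<\infty$. We may then take expectations term by term, and the sum telescopes to
\[
\E Z^{(\ell)}=\lim_{i\to\infty}\E\hat\theta_i=\alpha .
\]

Fix $a\le a_0$. Since $K\ge e^{a^4T/2}$, (\ref{eq:ld}) and (\ref{eq:level}) show that $\epsilon_\ell\to0$ geometrically fast. The series in (\ref{eq:var}) then converges, and its sum decays geometrically in $\ell$. Given a budget $c$, let $Z_c=Z^{(\ell)}$, where $\ell$ is the largest level for which the bound (\ref{eq:cost}) is at most $c$. Then $2^{-\ell}\le C\ell^4/c$ and $\ell\sim\log_2c$. This proves our main result.

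\begin{thm}\label{thm:2}
Assume (\ref{eq:smooth}), (\ref{eq:mix}) and (\ref{eq:ld}), with $f$ bounded and Lipschitz, and let $0<a\le a_0$. There are $\delta>0$ and $C<\infty$ such that, for all sufficiently large $c$, the estimator $Z_c$ has expected cost at most $c$ and satisfies
\[
\E Z_c=\alpha,\qquad \E(Z_c-\theta_\infty)^2\le Cc^{-1-\delta}.
\]
In particular, $Z_c$ has finite variance. If the chain is deterministic, then
\[
\var Z_c\le Cc^{-1-\delta}.
\]
\end{thm}

For random maps, $\theta_\infty$ is in general random, and we claim only the square root rate. It is obtained by fixing $c$ and averaging iid copies of $Z_c$. Because the variance and the expected cost are finite, the central limit theorem of \cite{GW92} applies, and it yields asymptotically valid confidence intervals for $\alpha$.

The threshold $a_0$ depends on $L$ and $\rho$, which may be unknown. Under (\ref{eq:poly}), this dependence can be removed by using $a=1/\log(\ell+7)$ at level $\ell$. We still have $T^3\le C\ell^4$, so (\ref{eq:cost}) is unchanged. For all large $\ell$, we have $a\le a_0$ and $r\le r_0$, and then (\ref{eq:poly}) and (\ref{eq:level}) give
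\[
\epsilon_\ell\le C\ell^{2b}\exp\Big(-\frac{\min(\gamma,1)\,\ell}{\log^3(\ell+7)}\Big).
\]
The series in (\ref{eq:var}) therefore converges, and its sum is $O(\exp(-\ell^{2/3}))$. We arrive at a version of Theorem~\ref{thm:2} that needs no tuning.

\begin{thm}\label{thm:3}
Assume (\ref{eq:smooth}), (\ref{eq:mix}) and (\ref{eq:poly}), with $f$ bounded and Lipschitz, and use $a=1/\log(\ell+7)$ at level $\ell$. For all sufficiently large $c$, the estimator $Z_c$ is unbiased for $\alpha$, has expected cost at most $c$, and satisfies
\[
\E(Z_c-\theta_\infty)^2\le Cc^{-1}\exp\big(-\sqrt{\log c}\,\big).
\]
\end{thm}

\section{Exact Estimation for Chaotic Maps}\label{sec:5}

We now verify (\ref{eq:mix}) and (\ref{eq:poly}) for several classes of chains. A map or functional that is given only near $S$ is extended to $\R^d$ by a smooth cutoff.

\paragraph{Contracting chains.}
We first check that our conditions include the smooth, compact case of the contracting chains of \cite{GR14}. Suppose that (\ref{eq:smooth}) holds, and that $\E|\varphi_1(x)-\varphi_1(y)|^2\le\beta|x-y|^2$ on $S$ for some $\beta<1$. Then $\Psi_n(x)$ converges in $L^2$, geometrically and uniformly in $x\in S$, to a limit $X_\infty$ that does not depend on $x$. So (\ref{eq:mix}) holds with $\theta_\infty=f(X_\infty)$. Solving $\M u=e$ forward from $u_0=0$ gives $\E\kappa_T^2\le1+dT/(1-\beta)$, and (\ref{eq:poly}) follows.

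\paragraph{Maps of manifolds.}
Our maps need not be invertible, so a $C^2$ map $F$ of a smooth compact manifold fits into our setting. Embed the manifold in $(-1,1)^d$, let $\Pi$ be the nearest-point projection on a closed tubular neighborhood $S$, and take $\varphi=F\circ\Pi$. (If $F$ is considered only on a trapping region, keep the part of $S$ that lies over that region.) The projection $\Pi$ sends $C^1$ densities to $C^1$ densities, increasing norms by at most a constant factor. In the equation $\M u=e$, the normal component of $e_j$ can be absorbed in $u_j$, because the next derivative annihilates it. Also, $D\Pi(X_0)$ has a bounded right inverse. It therefore suffices to check both conditions on the manifold itself.

\paragraph{Expanding maps.}
Suppose that the maps act on a compact connected manifold, have uniformly bounded $C^2$ norms, and stretch every tangent vector by at least a fixed factor greater than one. Their distribution is otherwise arbitrary. Solving $\M u=e$ backward from $u_T=0$ gives $\kappa_T\le C\sqrt T$.

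Under any sequence of such maps, the images of two Lipschitz densities approach each other in $L^1$ at a uniform geometric rate \citep{OSY09}. By linearity, the constant may be taken proportional to their Lipschitz norms. One map sends $p$ to a density with uniformly bounded Lipschitz norm, so $|\theta_{n+1}-\theta_n|\le C\rho^n$, and (\ref{eq:mix}) follows. When the maps take finitely many values, the chain is neither contracting nor $\phi$-irreducible.

\paragraph{Hyperbolic attractors.}
Let $F$ be a $C^2$ diffeomorphism that maps a compact region into its interior. Suppose that the intersection $\Lambda$ of the forward images of the region is uniformly hyperbolic and topologically mixing. Then $\Lambda$ carries a Sinai--Ruelle--Bowen measure $\pi$. For H\"older $f$ and H\"older densities $q$ on the region, $\int(f\circ F^n)q$ converges to $\int f\,d\pi$ at a geometric rate that depends only on $F$ and the H\"older exponent \citep[Chapter~4]{Via97}. By the uniform boundedness principle, this gives (\ref{eq:mix}).

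Condition (\ref{eq:poly}) is a linear form of the shadowing lemma, and we include the short argument. For $z=(z_1,\dots,z_T)$, put $z_0=z_{T+1}=0$. Then $e=\M^\top z$ has components $e_j=z_j-A_{j+1}^\top z_{j+1}$ for $0\le j\le T$. By hyperbolicity, there is an integer $t$ such that, along orbits in $\Lambda$, every solution of $z_j=A_{j+1}^\top z_{j+1}$ satisfies $|z_{i-t}|+|z_{i+t}|\ge4|z_i|$. All orbits in the region approach $\Lambda$ uniformly. By continuity, the same inequality holds along all of them, with $3$ in place of $4$, once $i\ge i_0$ for a fixed $i_0>t$.

The $A_j$'s and their inverses are bounded. Comparing an arbitrary $z$ with the exact solution through $z_i$, we get
\[
3|z_i|\le|z_{i-t}|+|z_{i+t}|+C\sum_{|j-i|\le t}|e_j|,\qquad i_0\le i\le T-t .
\]
For the boundedly many remaining $i$, the boundary values give $|z_i|\le C|e|$. Taking Euclidean norms yields $3|z|\le2|z|+C|e|$. Thus $|z|\le C|\M^\top z|$, and $\kappa_T\le C\sqrt T$.

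This class separates exact estimation from exact simulation. Unless $\Lambda$ is open in the manifold, it has volume zero \citep{Bow75}. Since $F$ is injective and $F(\Lambda)=\Lambda$, an orbit whose initial state has a density almost surely never visits $\Lambda$. No rule for selecting a visited state can then produce a sample from $\pi$. This is the obstruction that \cite{GR14} identified for chains that are not $\phi$-irreducible.

\paragraph{Logistic maps.}
Let $F(x)=\lambda x(1-x)$ with $3<\lambda<4$, and take $S=[\varepsilon,1-\varepsilon]$ with $\varepsilon$ small. Suppose that $F$ is not renormalizable and satisfies the Collet--Eckmann condition, meaning that $|(F^n)'(F(1/2))|$ grows exponentially. Such parameters $\lambda$ form a set of positive Lebesgue measure; see \cite{You92}. We use two known facts. First, $F$ has an absolutely continuous invariant probability $\pi$, and for bounded $f$ and densities $q$ of bounded variation,
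\[
\Big|\int(f\circ F^n)\,q\,dx-\int f\,d\pi\Big|\le C\rho^n\|f\|_\infty\|q\|_{BV}
\]
\citep{KN92}. This gives (\ref{eq:mix}). Second, $\mathrm{Leb}(F^{-n}A)\le C\,\mathrm{Leb}(A)^{1/2}$ for all $n$ and all Borel sets $A\subset[0,1]$ \citep{NvS91}.

Let $E_T=\{0\}\cup\{F^i(1/2):1\le i\le T\}$, and let $0<t\le1$. By the second fact, all of $X_1,\dots,X_T$ are at distance greater than $t$ from $E_T$, except on an event of probability at most $CT(Tt)^{1/2}$. Work off this event, and take $0\le i<j\le T$. The maximal interval of monotonicity of $F^{j-i}$ containing $X_i$ has an image whose endpoints lie in $E_T$. So the corresponding inverse branch $\sigma$ is defined on $[X_j-t,X_j+t]$, and it takes values in $[0,1]$.

Since $F$ has negative Schwarzian derivative, $|\sigma'|^{-1/2}$ is concave on this interval. A positive concave function on an interval is at most twice its value at the midpoint. Hence $|\sigma'|\ge|\sigma'(X_j)|/4$ throughout, and integration gives
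\[
|(F^{j-i})'(X_i)|^{-1}=|\sigma'(X_j)|\le2/t .
\]
When $e$ is the $j$th basis vector, $\M u=e$ is solved by $u_i=-1/(F^{j-i})'(X_i)$ for $i<j$ and $u_i=0$ for $i\ge j$. It follows that $\kappa_T\le3T/t$. Taking $t=3T/K$ gives
\[
\P(\kappa_T>K)\le CT^2K^{-1/2},
\]
the case $K<3T$ being trivial. This is (\ref{eq:poly}).

Theorems~\ref{thm:2} and~\ref{thm: 3} can now be applied to each of these classes.

\begin{thm}\label{thm:4}
Let $F$ be one of the following:
\begin{enumerate}
\item[(i)] a $C^2$ diffeomorphism on a compact trapping region whose attractor is uniformly hyperbolic and topologically mixing;
\item[(ii)] a $C^2$ expanding map of a compact connected manifold;
\item[(iii)] a non-renormalizable Collet--Eckmann logistic map with $3<\lambda<4$.
\end{enumerate}
Let $\pi$ be the limit law of $X_n$, and let $f$ be Lipschitz. There is a $\delta>0$ such that, for all large $c$, evaluations of $F$, $DF$, $D^2F$ and $f$ yield an estimator $Z_c$ with expected cost at most $c$ and
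\[
\E Z_c=\int f\,d\pi,\qquad \var Z_c=O(c^{-1-\delta}).
\]
The untuned estimator of Theorem~\ref{thm:3} is unbiased and has variance $o(1/c)$ in all three cases. For iid uniformly expanding maps as above, both estimators are unbiased, with finite variance and finite expected cost.
\end{thm}

\section{Computational Remarks}\label{sec:6}

Our results concern what is possible in principle, and we report no experiments. The table has $d+d^2$ arguments, and the exponent that our proof gives deteriorates quickly with $d$. Some deterioration is unavoidable. For a linear expanding map of the $d$-dimensional torus, $\pi$ is Lebesgue measure. In the worst case over $1$-Lipschitz $f$, no randomized method then has mean square error of smaller order than $c^{-1-2/d}$ \citep{Bak59}. On the other hand, (\ref{eq:zero}) holds for every $C^1$ function $V$. One may therefore replace the table by a fitted function, trained on independent initial states, without changing the mean at any level.

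We have assumed exact real arithmetic, and we have not analyzed rounding errors. We do not know whether (\ref{eq:ld}) can be dropped from Theorem~\ref{thm:2}. Nor have we verified our two conditions for the H\'enon or Lorenz attractors, although the proof in Sections~\ref{sec:2}--\ref{sec:4} makes no use of uniform hyperbolicity.

\end{document}
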